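# Sharp Learning Bounds for Fair and Transferable Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation learned from several tasks is useful only if its accuracy and fairness carry over to new tasks. We study this question for ridge regression, with parameter $\lambda$, on a linear representation learned from $T$ tasks of $m$ examples each. Known uniform bounds on the gap between transfer risk and training error scale in the worst case as $1/(\lambda\sqrt m)+1/(\lambda\sqrt T)$. We prove that the exact order is
$$\frac1{\lambda m}+\sqrt{\frac{\ln(1+1/\lambda)}{\lambda T}}$$
whenever $\lambda$ and this quantity are at most one. We also determine the dependence on the norm of the input covariance, including the logarithmic factors. The upper bound is dimension free and data dependent. Its proof writes the training error as a linear function of an auxiliary positive operator and applies an entropy inequality. We complement it with a tight rate of order $\ln(\min\{d,T\})/T$ for the transfer of a first-moment demographic parity constraint in dimension $d$.

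## 1 Introduction

Representations are often reused on tasks for which they were not trained. When the resulting models make decisions about people, one would like to certify from the training tasks alone that they will be accurate and fair.

Oneto, Donini, Maurer and Pontil [18] gave such a certificate for multitask matrix factorization under a demographic parity constraint. Up to confidence terms, their Theorem 1 bounds the transfer risk by the training error plus
$$\frac4\lambda\sqrt{\frac{\|\hat C\|}{m}}+\frac{14}{\lambda}\sqrt{\frac{\|\hat C\|\ln(mT)}{T}},\tag{1}$$
where $\|\hat C\|$ is the spectral norm of the empirical input covariance. It also bounds the unfairness on new tasks at a rate of about $T^{-1/2}$. For fixed covariance, (1) is informative only when $m$ and $T$ both exceed $\lambda^{-2}$. This is restrictive, because small $\lambda$ is what allows ridge regression to fit the tasks.

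Our main contribution is to replace (1) by a bound that is optimal up to a universal constant. In the worst case, a small uniform gap $\varepsilon$ requires, and is ensured by,
$$m\asymp\frac1{\lambda\varepsilon},\qquad T\asymp\frac{\ln(1+1/\lambda)}{\lambda\varepsilon^2},$$
whereas (1) asks for at least $(\lambda\varepsilon)^{-2}$ of each. The new part of the analysis is the term in $T$ and the matching lower bounds. The upper bounds for the term in $m$ and for fairness adapt known arguments.

Sec. 2 reviews earlier bounds and the origin of our tools. Sec. 3 recalls the method. Sec. 4 gives the learning bound, Sec. 5 proves its optimality, and Sec. 6 lists open questions.

## 2 Related work

We work in the learning-to-learn model of Baxter [2]. For ridge regression with a learned matrix of trace at most $1/\lambda$, Maurer [14] proved a dimension-free uniform bound whose term in $T$ has order $1/(\lambda\sqrt T)$. Denevi et al. [7] obtained the same order for an online method. The refinement (1) of [18] is the closest result to ours. We know of no earlier dimension-free uniform bound for this class with a smaller worst-case power of $1/\lambda$ in the term in $T$.

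Other work changes the setting or the goal. The bounds in [15] concern Lipschitz losses and a fixed number of features. The guarantees in [5, 8] concern particular online procedures. Fast rates under task diversity assumptions are proved in [9, 21, 23]. We assume neither diversity nor a well-specified model.

Within a task, rates of order $1/m$ follow from stability and leave-one-out arguments [3, 17]. They are used for learned representations and Lipschitz losses in [8]. Our Lemma 9 is an argument of this type. Our fairness bound uses the regularized covariance comparison of Rudi, Canas and Rosasco [19]. Their subspace learning theorem already implies the upper rate $\ln(T/\delta)/T$ when the constraint holds exactly.

Finally, our main proof draws on several existing ideas:

- Gaussian smoothing in PAC-Bayes bounds [12].
- Tropp's use of Lieb's concavity theorem [13, 22].
- Generalization bounds for quantum states and measurements [1, 6].
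- The expression of polynomials of a state as observables on several copies [4].
- Coherent and thermal states [10].

The step added here is a representation of the ridge resolvent by such states with small relative entropy.

## 3 Method

A task $\mu$ is a distribution of an input $x\in\mathbb R^d$, an output $y$ and a binary group label. Throughout, $\|x\|\le1$ and $|y|\le1$. Tasks $\mu_1,\dots,\mu_T$ are drawn independently from a meta-distribution $\rho$, and we observe samples $\mathbf z_t\sim\mu_t^m$. Let $c(\mathbf z)$ be the difference between the mean inputs of the two groups in $\mathbf z$, with $c(\mathbf z)=0$ if a group is absent.

The method of [18] minimizes
$$\frac1{Tm}\sum_{t,i}\big(y_{t,i}-\langle b_t,A^\top x_{t,i}\rangle\big)^2+\frac\lambda2\Big(\|A\|_F^2+\sum_t\|b_t\|^2\Big)$$
subject to $A^\top c(\mathbf z_t)=0$ for all $t$, or to a relaxation of this constraint. The matrix $A$ is then scaled to unit Frobenius norm. On a new sample $\mathbf z$ one predicts with $w_A(\mathbf z)=Ab_A(\mathbf z)$, where
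$$b_A(\mathbf z)=\arg\min_b\ \frac1m\sum_{i=1}^m\big(y_i-\langle b,A^\top x_i\rangle\big)^2+\lambda\|b\|^2 .$$
We leave the method unchanged. Our bounds are uniform over matrices with $\|A\|_F\le1$ and any number of columns, so they apply to its output.

## 4 Learning bound

The transfer risk and the multitask training error are
$$\mathcal E(A)=\mathbb E_{\mu\sim\rho}\mathbb E_{\mathbf z\sim\mu^m}\mathbb E_{(x,y)\sim\mu}\big(y-\langle w_A(\mathbf z),x\rangle\big)^2,\qquad
\hat{\mathcal E}(A)=\frac1{Tm}\sum_{t,i}\big(y_{t,i}-\langle w_A(\mathbf z_t),x_{t,i}\rangle\big)^2 .$$
The corresponding fairness measures are $U(A)=\mathbb E\|A^\top c(\mathbf z)\|^2$ and $\hat U(A)=\frac1T\sum_t\|A^\top c(\mathbf z_t)\|^2$. Let $C=\mathbb E\,xx^\top$ and $\hat C=\frac1{Tm}\sum_{t,i}x_{t,i}x_{t,i}^\top$. For operators, $\|\cdot\|$ is the spectral norm. The symbols $\lesssim$ and $\asymp$ hide universal constants.

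The rates involve the increasing concave function
$$h(s)=\ln(1+s)+s\ln(1+1/s),\qquad h(0)=0 .$$
It behaves like $s\ln(1/s)$ near zero and like $\ln s$ at infinity.

**Theorem 1.** *Let $\lambda,\delta\in(0,1]$ and $L=\ln(8/\delta)$.*

*(i) If $\lambda m\ge1$, then with probability at least $1-\delta$ every $A$ with $\|A\|_F\le1$ satisfies*
$$|\mathcal E(A)-\hat{\mathcal E}(A)|\lesssim\frac{\min\{1,\|\hat C\|/\lambda\}}{\lambda m}+\sqrt{\frac{h(\|\hat C\|/\lambda)}{\lambda T}}+\sqrt{\frac LT}\tag{2}$$
*and*
$$|\mathcal E(A)-\hat{\mathcal E}(A)|\le\frac8{\lambda m}+23\sqrt{\frac{\ln(1+2/\lambda)}{\lambda T}}+3\sqrt{\frac L{2T}}.\tag{3}$$
*If $\lambda m<1$, then (2) holds with its first term replaced by $(\|\hat C\|+L/T)/\lambda$.*

*(ii) Fix $\epsilon\ge0$ and let $r=\min\{d,T\}$. With probability at least $1-\delta$, every $A$ with $\|A\|_F\le1$ and $\hat U(A)\le\epsilon$ satisfies*
$$U(A)-\hat U(A)\le14\sqrt{\frac{\epsilon\ln(4r/\delta)}T}+48\,\frac{\ln(4r/\delta)}T.\tag{4}$$

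**Proof.** We first fix notation for the rest of the paper. Put
$$\tau=1/\lambda,\qquad \hat s=\tau\|\hat C\|,\qquad \mathcal D=\{D\succeq0:\operatorname{tr}D\le\tau\}.$$
The predictor depends on $A$ only through $D=\tau AA^\top\in\mathcal D$, so we also write $\mathcal E(D)$ and $\hat{\mathcal E}(D)$. For a sample $\mathbf z$, let $X$ have rows $x_i^\top/\sqrt m$ and let $\mathbf y$ have entries $y_i/\sqrt m$. Then $\|X\|_F\le1$ and $\|\mathbf y\|\le1$, and the training error is
$$f_D(\mathbf z)=\|(I+XDX^\top)^{-1}\mathbf y\|^2\in[0,1].$$
Write $\bar f_D=\mathbb Ef_D(\mathbf z)$. Since $0\le1-(1+k)^{-2}\le2k$ for $k\ge0$,
$$0\le f_0(\mathbf z)-f_D(\mathbf z)\le2\operatorname{tr}(XDX^\top).\tag{5}$$
For independent uniform signs $\xi_t$, let $\mathfrak R=\mathbb E_\xi\sup_{D\in\mathcal D}\frac1T\sum_t\xi_tf_D(\mathbf z_t)$.

(i) Apply the standard Rademacher bound [16, Thm. 3.3] to $f_D$ and to $1-f_D$. With probability at least $1-\delta/2$,
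$$\Delta:=\sup_{D\in\mathcal D}|\bar f_D-\hat{\mathcal E}(D)|\le2\mathfrak R+3\sqrt{L/(2T)}.$$
Theorem 6 in Appendix B gives
$$\mathfrak R\lesssim\sqrt{\tau h(\hat s)/T},\qquad \mathfrak R\le8\sqrt{2\tau\ln(1+2\tau)/T}.$$

It remains to bound $|\mathcal E(D)-\bar f_D|$. If $e$ is a leading unit eigenvector of $C$, then $e^\top\hat Ce$ is an average of $T$ independent $[0,1]$-valued variables with mean $\|C\|$. By Chernoff's inequality it is at least $\|C\|-\sqrt{2\|C\|L/T}$ with probability at least $1-\delta/2$. On this event $\|C\|\le2\|\hat C\|+2L/T$.

For $m<\tau$, the claim now follows from Lemma 9(i). For $m\ge\tau$, Lemma 9(ii) gives the bound $8\tau/m$, and hence (3). By (5) we also have $\bar f_0-\bar f_D\le2\hat s+2\Delta$. The two bounds of Lemma 9(ii) therefore give
$$|\mathcal E(D)-\bar f_D|\le\frac{64\tau}m\min\{1,\hat s\}+32\min\{1,L/T\}+32\Delta,$$
which proves (2).

(ii) Let $\ell=\ln(4r/\delta)$. Since $U$ and $\hat U$ are at most $4$, we may assume $\epsilon\le4$ and $T>12\ell$. Put
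$$\gamma=\epsilon+48\ell/T\le8,\qquad\alpha=\sqrt{12\ell/(\gamma T)}\le1/2 .$$
Let $\Sigma=\mathbb E\,c(\mathbf z)c(\mathbf z)^\top$, let $\hat\Sigma$ be its empirical version, and set
$$B_t=(\Sigma+\gamma I)^{-1/2}c(\mathbf z_t)c(\mathbf z_t)^\top(\Sigma+\gamma I)^{-1/2}.$$
Then $\mathbb EB_t-B_t\preceq I$ and $B_t^2\preceq(4/\gamma)B_t$. Obtain $\bar B$ from $\mathbb EB_t$ by raising one largest eigenvalue to $1$. Its trace is at most $\min\{d,1+4/\gamma\}\le r$.

Apply Theorem 3(ii) to the matrices $\mathbb EB_t-B_t$, with $W=(4T/\gamma)\bar B$ and $a=T\alpha$. We have $a\ge4\sqrt{T/\gamma}\ge\|W\|^{1/2}+1/3$ and $\|W\|+a/3\le6T/\gamma$. Hence, except with probability $4re^{-\ell}=\delta$,
$$\Sigma-\hat\Sigma\preceq\alpha(\Sigma+\gamma I).$$
Taking the trace against $AA^\top$ gives $U-\hat U\le\alpha(U+\gamma)$. Thus $U-\hat U\le2\alpha(\epsilon+\gamma)\le4\alpha\epsilon+48\ell/T$, and (4) follows from $\gamma\ge\epsilon$. ∎

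Three comments relate the theorem to [18].

1. Suppose that $\lambda m\ge1$ and that the inputs lie on the unit sphere, as in [18]. Then $\|\hat C\|\ge1/(mT)$. Since $h(s)\le s\ln(e+e/s)$, the second term of (2) is never of larger order than that of (1). The first term of (2) is at most one and at most the square of the first term of (1).
2. The gain can be polynomial. If $\|\hat C\|$ is of constant order, $m=T=n$ and $\lambda=n^{-1/2}$, then (1) does not tend to zero, while (3) is $O(n^{-1/4}\sqrt{\ln n})$. We have not optimized the constant in (2), which is large. Bound (3) is the one suited to numerical use.
3. The slow term of the fairness bound in [18] contains $\|\hat\Sigma\|$, which measures the unfairness of the raw inputs. In (4) it is replaced by the tolerance imposed on the representation. It vanishes under the exact constraint of Sec. 3.

## 5 Lower bounds

Define the worst-case uniform gap
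$$G(\lambda,\sigma,m,T)=\sup_{d,\ \rho:\,\|C\|\le\sigma}\ \mathbb E\sup_{\|A\|_F\le1}\big(\mathcal E(A)-\hat{\mathcal E}(A)\big).$$
This is the kind of quantity controlled by the proofs in [14, 18]. A lower bound on it does not exclude better guarantees for one particular choice of $A$.

**Theorem 2.** *(i) For all $\lambda,\sigma\in(0,1]$, $m\ge1$ and $T\ge\sigma^{-1}\ln(e/\sigma)$,*
$$\min\{1,G\}\asymp\min\left\{1,\ \min\Big\{1,\frac1{\lambda m}\Big\}\min\Big\{1,\frac\sigma\lambda\Big\}+\sqrt{\frac{h(\sigma/\lambda)}{\lambda T}}\right\}.$$

*(ii) If $m\ge2$ and $r=\min\{d,T\}\ge4$, there is a meta-distribution for which, with probability at least $1-1/e$, some $A$ with $\|A\|_F=1$ has $\hat U(A)=0$ and $U(A)\gtrsim\ln(r)/T$.*

*Both statements remain true if the inputs must lie on the unit sphere.*

For $\sigma=1$ there is no restriction on $C$ or $T$, and (i) gives the rate in the abstract.

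**Proof.** Put $s=\tau\sigma$.

**Upper bound.** If $m<\tau$ and $s>1$, there is nothing to prove. Otherwise Lemma 9 and (5) give $|\mathcal E(D)-\bar f_D|\lesssim\min\{1,\tau/m\}\min\{1,s\}$.

Apply Theorem 3(i) to the matrices $X_t^\top X_t$, with $W/T$ obtained from $C$ by raising one largest eigenvalue to $\sigma$. This gives $\mathbb E\|\hat C\|\le(e-1)\sigma+\ln(4/\sigma)/T\le4\sigma$. Symmetrization, Theorem 6 and the concavity of $h$ then give $\mathbb E\Delta\lesssim\sqrt{\tau h(s)/T}$.

For the lower bound in (i) we may use inputs in the unit ball. To move them to the sphere, append $\sqrt{1-\|x\|^2}\,\zeta$ to $x$, where $\zeta$ is an independent uniform signed basis vector of $\mathbb R^n$ and $n\ge1/\sigma$. This preserves $\|C\|\le\sigma$, and we extend $D$ by zero.

**The term in $m$.** Take $d=1$, $D=\tau$, $\theta=\min\{\tau,m\}$ and $q=1/(2\theta)$. Consider the task that produces $(x,y)=(\sqrt{\theta/\tau},0)$ with probability $q$, and $(1/\sqrt\tau,1)$ otherwise. If a fraction $\hat q$ of the sample is of the first type, the coefficient of the feature $\sqrt\tau x$ is
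$$\beta(\hat q)=\frac{1-\hat q}{2+(\theta-1)\hat q}.$$
Risk minus training error equals $(q-\hat q)\varphi(\hat q)$, where $\varphi=\theta\beta^2-(1-\beta)^2$. The derivative
$$\varphi'(t)=-\frac{2(1+\theta)\big(\theta\beta(t)+1-\beta(t)\big)}{(2+(\theta-1)t)^2}$$
is negative on $[0,1]$. On $[0,q]$ we have $\beta\ge1/5$, and so $\varphi'\le-\theta^2/16$. The expected gap is therefore
$$\mathbb E(q-\hat q)\big(\varphi(\hat q)-\varphi(q)\big)\ge\frac{\theta^2}{16}\mathbb E(q-\hat q)_+^2\ge\frac{\theta^2}{64}\big(\mathbb E|q-\hat q|\big)^2 .$$

The variable $m(\hat q-q)$ has variance $v\ge m/(4\theta)\ge1/4$ and fourth moment at most $3v^2+v\le7v^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{v/7}$. The gap is thus $\gtrsim\theta/m$.

This task has $\mathbb Ex^2\le3/(2\tau)$. Give it probability $\frac23\min\{1,s\}$ under $\rho$, and give the remaining mass to the task $x=y=0$. Then $\|C\|\le\sigma$ and
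$$G\gtrsim\min\{1,\tau/m\}\min\{1,s\}.\tag{6}$$

**The term in $T$ for $s\le512$.** Let $p=\lfloor\tau\rfloor$, $k=\lceil2/s\rceil+3$ and $q=1/(pk)$. Then $\sigma/2050\le q\le\min\{\sigma,1/4\}$ and $k\le6/\sigma$, so $Tq\gtrsim\ln k$.

Let a task be the point mass at $(e_i,1)$, with $i$ uniform among $pk$ coordinates. Then $\|C\|=q$. Split the coordinates into $p$ sets of size $k$, and let $D$ project onto one most frequently observed coordinate from each set. The loss is $1/4$ on the selected coordinates and $1$ on the others. If $N_1,\dots,N_k$ are the counts in one set, Lemma 4 gives
$$G\ge\frac{3p}{4T}\Big(\mathbb E\max_iN_i-Tq\Big)\gtrsim\sqrt{\frac{\tau s\ln k}T}\gtrsim\sqrt{\frac{\tau h(s)}T}.$$

**The term in $T$ for $s>512$.** By (6) we may assume $m\ge\tau$. Let
$$k=\lfloor\sqrt{s/2}\rfloor\ge16,\qquad b=\lfloor\tau/(2k^2)\rfloor\ge1,\qquad p=bk^2\in[\tau/4,\tau/2].$$
Take orthonormal vectors $e_{g,i}$ and $e'_{g,j}$, for $g\le b$, $i\le k$ and $j\le k^2$.

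A task is indexed by a uniform pair $(g,j)$ and an independent set $S\subseteq\{1,\dots,k\}$, which contains each element independently with probability $1/4$. With probability $1/2$ the task produces $(e'_{g,j},1)$. Otherwise it draws $i$ uniformly, and produces $(0,0)$ if $i\in S$ and $(e_{g,i},0)$ if $i\notin S$. Then $\|C\|\le1/(2bk)\le2k/\tau\le\sigma$.

For a map $\iota$ from the pairs $(g,j)$ to $\{1,\dots,k\}$, define
$$D_\iota=\sum_{g,i}a_{g,i}a_{g,i}^\top,\qquad a_{g,i}=\sqrt k\,e_{g,i}+\sum_{j:\,\iota(g,j)=i}e'_{g,j}.$$
Its trace is $2p\le\tau$. In the features $\langle a_{g,i},x\rangle$, ridge regression decouples. On the task $(g,j,S)$, only the feature with $i=\iota(g,j)$ can receive a nonzero coefficient.

Let $\alpha$ be the fraction of inputs equal to $e'_{g,j}$, and let $\gamma$ be $k$ times the fraction equal to $e_{g,\iota(g,j)}$. The coefficient is $\beta=\alpha/(1+\alpha+\gamma)$, and the training error is
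$$\phi(\alpha,\gamma)=\alpha(1-\beta)^2+\gamma\beta^2\ge\phi(\alpha,0)+\gamma\beta^2 .$$
The law of $\alpha$ is the same for every task. If $\iota(g,j)\in S$, then $\gamma=0$. Otherwise $\alpha$ and $\gamma$ have mean $1/2$ and variance at most $1/64$, because $m\ge2k^2$. By Chebyshev's inequality, both then lie in $[1/4,3/4]$ with probability at least $1/2$, and there $\gamma\beta^2\ge1/400$. The expected training error thus takes two values, and is smaller by at least $1/800$ when $\iota(g,j)\in S$.

Suppose first that $T\ge p\ln k$. Let $n_{g,j}$ count the training tasks with pair $(g,j)$, and let $N_{g,j,i}$ count those among them with $i\in S$. Choose $\iota(g,j)$ to maximize $N_{g,j,i}$. This choice depends on the tasks and not on their samples, so
$$G':=\mathbb E\sup_{D\in\mathcal D}\big(\bar f_D-\hat{\mathcal E}(D)\big)\ge\frac1{800\,T}\sum_{g,j}\mathbb E\Big(\max_iN_{g,j,i}-\frac{n_{g,j}}4\Big).$$
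Given $n_{g,j}$, the $k$ counts are independent binomials with parameter $1/4$, and the conditional expectation of the summand is nonnegative. By the Paley–Zygmund inequality, $n_{g,j}\ge T/(2p)$ with probability at least $1/8$. Lemma 4 gives $G'\gtrsim\sqrt{p\ln(k)/T}$.

An average over $T+1$ tasks is the mean of its leave-one-out averages, so $G'$ is nonincreasing in $T$. Hence $G'\gtrsim\min\{1,\sqrt{\tau h(s)/T}\}$ for every $T$. Finally, Lemma 9(ii) and (6) give $G'\le G+8\tau/m\lesssim G$. This proves (i).

**Fairness.** Let $k=\lfloor\sqrt r\rfloor$ and $q=\ln(k)/(2T)$. For $i\le k$, let task $i$ have two equally likely groups with inputs $e_i$ and $-e_i$. Weight these tasks so that $\Pr\{c(\mathbf z)=2e_i\}=q$. This uses total mass at most $2kq\le1$. Give the rest to a task with constant unit input.

Each value $2e_i$ is missing from the training data with probability $(1-q)^T\ge1/k$. By (7), some value is missing with probability at least $1-1/e$. The corresponding $A=e_i$ has $\hat U(A)=0$ and $U(A)=4q$. ∎

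## 6 Conclusion

We have determined how closely the multitask training error estimates the transfer risk, uniformly over normalized linear representations. The required numbers of tasks and examples are linear in $1/\lambda$, apart from one necessary logarithm. The first-moment fairness constraint transfers at rate $\ln(r)/T$. Our argument relies on the resolvent formula for the square loss, and we do not know whether other losses admit the same rate. It also leaves open the best excess risk attainable by a single meta-algorithm.

# Appendix

Appendix A contains the probabilistic tools. Appendix B proves the bound on $\mathfrak R$, which is the core of the paper. Appendix C treats generalization within a task.

## A Concentration inequalities

**Theorem 3** ([22, Thms. 7.2.1 and 7.7.1]). *Let $Y_1,\dots,Y_T$ be independent Hermitian matrices. For nonzero $W\succeq0$, put $d_W=\operatorname{tr}W/\|W\|$.*

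*(i) If $0\preceq Y_t\preceq I$ and $\sum_t\mathbb EY_t\preceq W$, then $\mathbb E\|\sum_tY_t\|\le(e-1)\|W\|+\ln(2d_W)$.*

*(ii) If $\mathbb EY_t=0$, $Y_t\preceq I$ and $\sum_t\mathbb EY_t^2\preceq W$, then for $a\ge\|W\|^{1/2}+1/3$,*
$$\Pr\Big\{\lambda_{\max}\Big(\sum_tY_t\Big)\ge a\Big\}\le4d_W\exp\Big(-\frac{a^2/2}{\|W\|+a/3}\Big).$$

The coordinates $N_i$ of a multinomial vector are negatively associated [11]. In particular,
$$\Pr\{N_i\le a\ \forall i\le k\}\le\prod_{i\le k}\Pr\{N_i\le a\},\qquad\Pr\{N_i\ge a\ \forall i\le k\}\le\prod_{i\le k}\Pr\{N_i\ge a\}.\tag{7}$$
The following estimate is standard.

**Lemma 4.** *Let $c_0\in(0,1]$, $k\ge2$, $q\le1/4$ and $nq\ge c_0\ln k$. Let $N_1,\dots,N_k$ be binomial $(n,q)$ variables that are either independent or coordinates of a multinomial vector. Then $\mathbb E\max_iN_i-nq\ge c_1\sqrt{nq\ln k}$, where $c_1>0$ depends only on $c_0$.*

**Proof.** By (7) it suffices to treat the independent case. Slud's inequality [20] states that, for $q\le1/4$ and integers $j\in[nq,n]$, the probability $\Pr\{N_1\ge j\}$ is at least the standard normal tail at $(j-nq)/\sqrt{nq(1-q)}$.

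Take $a=\frac12\sqrt{c_0nq\ln k}\le nq/2$ and $j=\lceil nq+a\rceil$. The argument of the tail is at most $\sqrt{\ln(k)/3}+2/\sqrt{c_0}$. Hence $\Pr\{N_1\ge nq+a\}\ge c_2/k$, with $c_2>0$ depending only on $c_0$. By Jensen's inequality,
$$\mathbb E\max_iN_i-nq=\mathbb E\big(\max_{i\ge2}N_i-N_1\big)_+\ge\mathbb E\big(\max_{i\ge2}N_i-nq\big)_+\ge a(1-e^{-c_2/2}).\qquad∎$$

A *graded space* is a Hilbert direct sum of countably many finite-dimensional complex spaces, called blocks. Unless stated otherwise, operators on it are bounded and map each block to itself. A *state* is such an operator that is positive definite on each block and has trace one.

The relative entropy of two states is $S(\omega\|\omega_0)=\operatorname{tr}\omega(\ln\omega-\ln\omega_0)$, computed block by block. For commuting states, the only case we need, it is the Kullback–Leibler divergence between their eigenvalues in a common eigenbasis. It is additive over tensor products. For a probability vector $(p_n)$,
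$$S\Big(\bigoplus_np_n\omega_n\,\Big\|\,\bigoplus_np_n\omega_n'\Big)=\sum_np_nS(\omega_n\|\omega_n').\tag{8}$$

**Lemma 5.** *Let $H_1,\dots,H_T$ be Hermitian operators on a graded space, and let $\omega_0$ be a state. Suppose every state $\omega\in\Omega$ satisfies $S(\omega\|\omega_0)\le\kappa$ and $\sum_t\operatorname{tr}\omega H_t^2\le v$. Then*
$$\mathbb E_\xi\sup_{\omega\in\Omega}\sum_t\xi_t\operatorname{tr}\omega H_t\le\sqrt{2\kappa v}.$$

**Proof.** Fix $\beta>0$ and put $H=\sum_t(\beta\xi_tH_t-\beta^2H_t^2/2)$. Klein's inequality states that $\operatorname{tr}P(\ln P-\ln Q)\ge\operatorname{tr}P-\operatorname{tr}Q$ for positive definite matrices. Apply it on each block with $P=\omega$ and $Q=\exp(\ln\omega_0+H)$, and sum over the blocks:
$$\operatorname{tr}\omega H\le S(\omega\|\omega_0)+\operatorname{tr}\exp(\ln\omega_0+H)-1 .$$

Lieb's theorem [13] states that $P\mapsto\operatorname{tr}\exp(Y+\ln P)$ is concave for each Hermitian matrix $Y$. On each block it gives
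$$\mathbb E_{\xi_t}\operatorname{tr}\exp(Y+\beta\xi_tH_t)\le\operatorname{tr}\exp(Y+\ln\cosh\beta H_t)\le\operatorname{tr}\exp(Y+\beta^2H_t^2/2).$$
Using this for each $t$ in turn and summing over the blocks, we get $\mathbb E\operatorname{tr}\exp(\ln\omega_0+H)\le1$. Therefore $\mathbb E\sup_\omega\operatorname{tr}\omega H\le\kappa$. The expectation in the lemma is thus at most $\kappa/\beta+\beta v/2$, and we optimize over $\beta$. ∎

## B Sharp bound for the complexity across tasks

**Theorem 6.** *For every $\tau>0$ and all samples $\mathbf z_1,\dots,\mathbf z_T$,*
$$\mathfrak R\le8\sqrt{\frac{2\tau\ln(1+2\tau)}T}\qquad\text{and}\qquad\mathfrak R\lesssim\sqrt{\frac{\tau h(\hat s)}T}.$$

The arguments in [14, 18] treat $f_D$ as a Lipschitz function of $XDX^\top$, which costs a factor $\tau$. We instead write $f_D$ through linear functions of states whose relative entropy is nearly linear in $\tau$. Lemma 5 then takes a square root.

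Let $\mathcal H$ be a graded space with states $(\omega_D)_{D\in\mathcal D}$. For an operator $O=[O_{ij}]$ on $\mathbb C^m\otimes\mathcal H$, let $\langle O\rangle_D$ be the $m\times m$ matrix with entries $\operatorname{tr}\omega_DO_{ij}$. This map preserves the identity, adjoints and the semidefinite order.

A *lift* of matrix-valued functions $F_1(D),\dots,F_T(D)$ consists of such states and of operators $O_1,\dots,O_T$ with
$$\langle O_t\rangle_D=F_t(D)\quad\text{for all }t\text{ and }D.$$
The states do not depend on $t$, and the operators do not depend on $D$. The *cost* and the *second moments* of the lift are
$$\kappa=\sup_DS(\omega_D\|\omega_0),\qquad v_t(D)=\max\big\{\|\langle O_t^*O_t\rangle_D\|,\ \|\langle O_tO_t^*\rangle_D\|\big\},$$
where $\omega_0$ is the state for $D=0$. Matrices $F_t$ that do not depend on $D$ have a lift on $\mathcal H=\mathbb C$, with cost $0$ and second moments $\|F_t\|^2$.

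**Lemma 7.** *(i) Lifts of $(F_t)$ and $(F_t')$ yield a lift of $(F_tF_t')$ with cost at most $\kappa+\kappa'$, second moments at most $v_t(D)v_t'(D)$, and operators of norm at most $\|O_t\|\|O_t'\|$.*

*(ii) If real matrices $F_t(D)$ have a lift and $\|\mathbf y_t\|\le1$, then*
$$\mathbb E_\xi\sup_D\sum_t\xi_t\,\mathbf y_t^\top F_t(D)\mathbf y_t\le\Big(2\kappa\sup_D\sum_tv_t(D)\Big)^{1/2}.$$

**Proof.** (i) Use the states $\omega_D\otimes\omega_D'$. Extend $O_t$ and $O_t'$ by the identity to $\mathbb C^m\otimes\mathcal H\otimes\mathcal H'$. Their product has entries $\sum_k(O_t)_{ik}\otimes(O_t')_{kj}$, so it lifts $F_tF_t'$. Taking the trace over $\mathcal H$ first,
$$\big\langle O_t'^*O_t^*O_tO_t'\big\rangle_D=\big\langle O_t'^*\big(\langle O_t^*O_t\rangle_D\otimes I\big)O_t'\big\rangle_D\preceq v_t(D)v_t'(D)I .$$
For the other second moment, take the trace over $\mathcal H'$ first.

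(ii) Let $Y_t=\mathbf y_t\otimes I$, a contraction from $\mathcal H$ to $\mathbb C^m\otimes\mathcal H$. Put $o_t=Y_t^*O_tY_t$ and $H_t=(o_t+o_t^*)/2$. Then $\operatorname{tr}\omega_DH_t=\mathbf y_t^\top F_t(D)\mathbf y_t$, and
$$H_t^2\preceq\tfrac12(o_t^*o_t+o_to_t^*)\preceq\tfrac12Y_t^*(O_t^*O_t+O_tO_t^*)Y_t.$$
Hence $\operatorname{tr}\omega_DH_t^2\le v_t(D)$, and Lemma 5 applies. ∎

We now construct the basic lifts. The index $t$ is omitted when no confusion can arise.

**Lemma 8.** *Let $\nu>0$, let $\eta\in(0,1]$, and let $Z=Z_t$ be real $m\times d$ matrices with $\|Z\|_F\le1$. Put*
$$K=2Z(D+\nu I)Z^\top,\qquad\Phi_\eta=\frac{(I+\eta K)^{-1}}{\det(I+\eta K)},\qquad R_\eta=(I+K\Phi_\eta)^{-1}.$$
*Each function below has a lift with the stated second moments and with cost at most $2\tau\ln\big(1+\min\{\frac1{2\eta\nu},\frac\tau\nu\}\big)$.*

| Function | Second moment at most |
|---|---|
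| $I-\Phi_\eta$ | $2\min\{1,2\eta\operatorname{tr}K\}$ |
| $R_\eta$ | $1$ |
| $I-R_\eta$ | $2\min\{1,\operatorname{tr}K\}$ |

**Proof.** *States.* Let $\mathcal F=\bigoplus_{n\ge0}\mathcal F_n$, where $\mathcal F_n$ is the space of symmetric tensors in $(\mathbb C^d)^{\otimes n}$. For $w\in\mathbb C^d$, define the unit vector
$$\psi(w)=e^{-\|w\|^2/2}\bigoplus_{n\ge0}\frac{w^{\otimes n}}{\sqrt{n!}}.$$
Every orthonormal basis of $\mathbb C^d$ induces an orthonormal basis $(e_\alpha)_{\alpha\in\mathbb N_0^d}$ of $\mathcal F$. In it, $\psi(w)$ has coordinates $e^{-\|w\|^2/2}\prod_iw_i^{\alpha_i}/\sqrt{\alpha_i!}$.

Let $w$ be a centered circular complex Gaussian vector with $\mathbb Eww^*=2\eta(D+\nu I)$, and set $\omega_D=\mathbb E\,\psi(w)\psi(w)^*$. Denote the eigenvalues of this covariance by $n_1,\dots,n_d$, and put $n_0=2\eta\nu$. In the basis induced by an eigenbasis of $D$, Gaussian integration shows that $\omega_D$ is diagonal, with entries
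$$\prod_{i=1}^d\frac{n_i^{\alpha_i}}{(1+n_i)^{\alpha_i+1}}.$$
The state $\omega_0$ is diagonal in the same basis, with every $n_i$ replaced by $n_0$. Hence
$$S(\omega_D\|\omega_0)=\sum_{i=1}^d\chi(n_i),\qquad\chi(x)=x\ln\frac x{n_0}-(1+x)\ln\frac{1+x}{1+n_0}.$$
We have $\chi(n_0)=0$. For $n_0\le x\le n_0+2\eta\tau$,
$$\chi'(x)=\ln\frac{x(1+n_0)}{n_0(1+x)}\le\Lambda_\eta:=\ln\Big(1+\min\Big\{\frac1{n_0},\frac\tau\nu\Big\}\Big).$$
Since $\sum_i(n_i-n_0)\le2\eta\tau$, it follows that
$$S(\omega_D\|\omega_0)\le2\eta\tau\Lambda_\eta.\tag{9}$$

*Operators.* Let $V$ act on $\mathcal F_n$ as $(I-Z^\top Z)^{\otimes n}$. Then $0\preceq V\preceq I$ and $\psi(w)^*V\psi(w)=e^{-\|Zw\|^2}$.

For $x\in\mathbb R^d$, the annihilation maps $a(x):\mathcal F_n\to\mathcal F_{n-1}$ are defined by $a(x)w^{\otimes n}=\sqrt n\,(x^\top w)\,w^{\otimes(n-1)}$, and are zero on $\mathcal F_0$. They satisfy $a(x)\psi(w)=(x^\top w)\psi(w)$. On $\mathcal F_n$ they also satisfy
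$$a(x)a(x)^*=\|x\|^2I+\sum_{j=1}^n(xx^\top)^{(j)},\tag{10}$$
where the superscript indicates the tensor factor acted on. Indeed, if $x$ is the first vector of an orthonormal basis, both sides multiply $e_\alpha$ by $1+\alpha_1$.

Let $\zeta_1^\top,\dots,\zeta_m^\top$ be the rows of $Z$. Define $M$ on each block of $\mathbb C^m\otimes\mathcal F$ by $M_{ij}=a(\zeta_i)^*Va(\zeta_j)$. We claim that
$$0\preceq M\preceq I.\tag{11}$$
On $\mathbb C^m\otimes\mathcal F_0$ we have $M=0$. On $\mathbb C^m\otimes\mathcal F_{n+1}$ we have $M=B^*B$, where
$$B(\phi_1,\dots,\phi_m)=V^{1/2}\sum_ia(\zeta_i)\phi_i\in\mathcal F_n.$$
By (10),
$$BB^*=V^{1/2}\Big(\|Z\|_F^2I+\sum_{j=1}^n(Z^\top Z)^{(j)}\Big)V^{1/2}.$$
Every eigenvalue of this operator has the form $(\|Z\|_F^2+\sum_j\theta_j)\prod_j(1-\theta_j)$, where $\theta_1,\dots,\theta_n\in[0,1]$ are eigenvalues of $Z^\top Z$. This is at most $(1+\sum_j\theta_j)e^{-\sum_j\theta_j}\le1$, which proves (11).

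The Gaussian vector $g=Zw$ has the real covariance $\eta K$. Diagonalizing it gives
$$\operatorname{tr}\omega_DV=\mathbb Ee^{-\|g\|^2}=\frac1{\det(I+\eta K)},\qquad\langle M\rangle_D=\mathbb E\,\bar gg^\top e^{-\|g\|^2}=\eta K\Phi_\eta .$$

*The three lifts.* The last display shows that $O=I-I_m\otimes V+M$ lifts $I-\Phi_\eta$. Its cost is bounded by (9). Since $0\preceq O\preceq2I$, we have $\langle O^2\rangle_D\preceq2(I-\Phi_\eta)$. The first row of the table follows from $\Phi_\eta\succeq e^{-2\eta\operatorname{tr}K}I$.

By (11), $I-M$ is a contraction that lifts $I-\eta K\Phi_\eta$. By Lemma 7(i), the $n$-th power of this function has a lift by contractions, with cost at most $2n\eta\tau\Lambda_\eta$. The weights $p_n=\eta(1+\eta)^{-n-1}$ form a probability vector with mean $1/\eta$, and
$$\sum_{n\ge0}p_n(I-\eta K\Phi_\eta)^n=R_\eta.$$
Take the direct sum of these lifts, with states $\bigoplus_np_n\omega_D^{\otimes n}$. This lifts $R_\eta$ by a contraction $O'$. By (8), its cost is at most $2\tau\Lambda_\eta$.

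Finally, $I-O'$ lifts $I-R_\eta$. Both $(I-O')^*(I-O')$ and $(I-O')(I-O')^*$ are at most $2I-O'-O'^*$. The second moment is therefore at most $2\|I-R_\eta\|\le2\min\{1,\operatorname{tr}K\}$. ∎

**Proof of Theorem 6.** The shift $\nu I$ made the cost dimension free. We first show that it can be undone exactly. For $\nu\in(0,1/2]$, put
$$J=I-\nu XX^\top\succeq\tfrac12I,\qquad Z=(2J)^{-1/2}X.$$
Then $Z^\top Z\preceq X^\top X$, so Lemma 8 applies. Moreover $I+K=J^{-1/2}(I+XDX^\top)J^{-1/2}$, and therefore
$$f_D(\mathbf z)=\mathbf y^\top J^{-1/2}(I+K)^{-1}J^{-1}(I+K)^{-1}J^{-1/2}\mathbf y.\tag{12}$$
The three factors involving $J$ have cost zero, and the product of their second moments is at most $16$.

*First bound.* Take $\nu=1/2$ and replace both resolvents in (12) by $R_\eta$. The resulting matrix has a lift with cost at most $4\tau\ln(1+2\tau)$ and second moments at most $16$. Apply Lemma 7(ii) and let $\eta\to0$. Since $R_\eta\to(I+K)^{-1}$ uniformly on $\mathcal D$, the first bound follows.

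*Second bound.* We may assume $\hat s>0$. Put
$$u=\min\{1,\hat s\},\qquad\nu=u/2,\qquad\eta_l=16^{-l}\min\{1,1/\hat s\},\qquad\Lambda=\ln\big(1+\max\{\hat s,1/\hat s\}\big).$$
For every $D\in\mathcal D$ and $l\ge0$,
$$\frac1T\sum_t\operatorname{tr}K_t\le2\operatorname{tr}\big((D+\nu I)\hat C\big)\le3\hat s,\qquad\ln\Big(1+\frac1{2\eta_l\nu}\Big)\le(4l+1)\Lambda.\tag{13}$$

Let $P=I-(I+K)^{-1}$. The matrices $P$, $\Phi_\eta$ and $R_\eta$ are diagonal in an eigenbasis of $K$, with eigenvalues in $[0,1]$. A computation on the eigenvalues gives
$$P=(I-R_\eta)+R_\eta(I-\Phi_\eta)P.$$
Iterating with $\eta_0,\eta_1,\dots$ yields
$$P=\sum_{l\ge0}Q_l,\qquad Q_l=(I-R_{\eta_l})\prod_{j<l}R_{\eta_j}(I-\Phi_{\eta_j}).$$
The series converges absolutely and uniformly on $\mathcal D$, and the remainder tends to zero, because $\|I-\Phi_{\eta_j}\|\le2\eta_j\operatorname{tr}K$.

The product $Q_l$ has $2l+1$ factors. By Lemmas 7(i) and 8 and by (13), it has a lift with cost at most $16(l+1)^2\tau\Lambda$. Its second moments are at most $2^{l+1}$. They are also at most $2\min\{1,\operatorname{tr}K_t\}$ if $l=0$, and at most $2^{l+2}\eta_{l-1}\operatorname{tr}K_t$ if $l\ge1$. By (13), their average over $t$ is at most $192\cdot8^{-l}u$ for every $D$.

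Set $Q_{-1}=-I$. Then (12) becomes
$$f_D(\mathbf z)=\sum_{k,l\ge-1}\mathbf y^\top J^{-1/2}Q_kJ^{-1}Q_lJ^{-1/2}\mathbf y .$$
The term $k=l=-1$ does not depend on $D$ and contributes nothing to $\mathfrak R$. For each $n\ge0$ there are $2n+3$ terms with $\max\{k,l\}=n$. Each has a lift with cost at most $32(n+1)^2\tau\Lambda$ and average second moment at most
$$16\cdot2^{n+1}\cdot192\cdot8^{-n}u\lesssim4^{-n}u.$$
Applying Lemma 7(ii) to each term,
$$\mathfrak R\lesssim\sum_{n\ge0}(2n+3)(n+1)2^{-n}\sqrt{\frac{\tau u\Lambda}T}\lesssim\sqrt{\frac{\tau u\Lambda}T}.$$
Since $u\Lambda\le h(\hat s)$, the proof is complete. ∎

## C Bound within a task

**Lemma 9.** *Let $D\in\mathcal D$ and $s=\tau\|C\|$.*

*(i) For every $m$, $|\mathcal E(D)-\bar f_D|\le5s$.*

*(ii) If $m\ge\tau$, then*
$$|\mathcal E(D)-\bar f_D|\le\min\Big\{\frac{8\tau}m,\ \frac{16\big(s+\tau(\bar f_0-\bar f_D)\big)}m\Big\}.$$

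**Proof.** Let $(x_0,y_0)$ be a test point from the same task, and put $u_i=D^{1/2}x_i$. Then $\|u_i\|^2\le\tau$ and $\mathbb E\|u_i\|^2\le s$. The predictions are $\hat y_i=\langle b,u_i\rangle$, where $b$ minimizes $\sum_{i=1}^m(y_i-\langle b,u_i\rangle)^2+m\|b\|^2$.

(i) Comparison with the zero vector gives $\|b\|\le1$. The formula $b=D^{1/2}X^\top(I+XDX^\top)^{-1}\mathbf y$ gives $\mathbb E\|b\|^2\le s$. Hence
$$|\mathcal E(D)-\bar f_0|\le2\,\mathbb E\big[\|b\|\|u_0\|\big]+\mathbb E\|u_0\|^2\le3s.$$
By (5), $|\bar f_0-\bar f_D|\le2s$.

(ii) Put $W=mI+\sum_{i\ge2}u_iu_i^\top$ and $b_-=W^{-1}\sum_{i\ge2}y_iu_i$. For $i,j\in\{0,1\}$, define
$$g_{ij}=u_i^\top W^{-1}u_j,\qquad e_i=y_i-\langle b_-,u_i\rangle,\qquad r_i=\frac{e_i}{1+g_{ii}}.$$
The Sherman–Morrison formula gives $b=b_-+r_1W^{-1}u_1$. Thus $y_1-\hat y_1=r_1$ and $y_0-\hat y_0=e_0-g_{01}r_1$. By exchangeability, $\bar f_D=\mathbb Er_1^2$ and
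$$\mathcal E(D)-\bar f_D=\mathbb E\big[(e_1^2-r_1^2)-2g_{01}e_0r_1+g_{01}^2r_1^2\big].$$

We have $g_{ii}\le\|u_i\|^2/m\le1$ and $g_{01}^2\le g_{00}g_{11}$. The three terms are therefore bounded in absolute value by
$$3g_{11}r_1^2,\qquad2(g_{00}r_0^2+g_{11}r_1^2),\qquad g_{11}r_1^2,$$
respectively. It follows that
$$|\mathcal E(D)-\bar f_D|\le\frac8m\,\mathbb E\big[\|u_1\|^2r_1^2\big].$$

The first bound follows from $\mathbb Er_1^2\le1$. For the second, use $r_1^2\le2+2\hat y_1^2$ together with
$$\mathbb E\hat y_1^2=\mathbb E\big\|XDX^\top(I+XDX^\top)^{-1}\mathbf y\big\|^2\le\bar f_0-\bar f_D.$$
The last inequality holds because $k^2+1\le(1+k)^2$ for $k\ge0$. ∎
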